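# HOW MUCH CAN CONTEXT-DEPENDENT NORMALISATION BUY? SHARP LIMITS FOR SPECTRAL ALGORITHMS IN NOISY LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalisation can decide whether an algorithm proposed to explain in-context learning survives a change of input scale. For noisy linear regression in dimension $d$, inverse iteration with one context-dependent normaliser is known to have relative risk at most $1-1/d$ on every full-rank design. We determine how far this can be improved by *spectral schemes*, which apply to $X^\top y$ a polynomial in the Gram matrix and in $m$ arbitrary scalar statistics of the context. When the condition number is unrestricted and $m\le d$, the optimal worst-case risk is exactly $1-m/d$, however long the computation. For large total degree $D$, $1\le m\le D$, and a condition-number bound $\kappa\ge d^3D^{2+\delta}$, the optimal improvement on the zero predictor is, up to factors depending only on $\delta>0$,

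$$\min\left\{1,\ \frac1d\left(m+\frac{\log D}{\log\big(1+\sqrt{\log\kappa/(m\log D)}\big)}\right)\right\}.$$

For general entrywise polynomials of degree $2\le D\le 2d$ with one output normaliser, the optimal improvement without a condition-number bound is $\Theta(D/d)$. The results assume exact arithmetic and do not cover softmax attention.

## 1 INTRODUCTION

Transformer in-context learning (ICL) is often explained as the execution of a numerical algorithm, and linear regression is the usual test case. A context consists of a design $X\in\mathbb R^{n\times d}$ and responses $y=X\beta+\varepsilon$, where $\beta$ and $\varepsilon$ are independent standard Gaussian vectors. The Bayes prediction at a query $x_\star$ is $x_\star^\top w_R$, where

$$w_R=A^{-1}b,\qquad A=I_d+M,\qquad M=X^\top X,\qquad b=X^\top y. \tag{1}$$

Proposed approximations to $w_R$ include gradient descent and GD++ (von Oswald et al., 2023), Newton–Schulz inverse iteration (Fu et al., 2024), and selection among several algorithms (Bai et al., 2023).

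Anonymous (2027) tests these proposals by changing the scale of the context, using a relative risk that equals zero for ridge and one for the zero predictor. Their Theorem 2 shows that a fixed polynomial computation either diverges at large scales or never improves on the zero predictor. Their Theorem 1 shows that inverse iteration has risk at most $1-1/d$, whatever the scale and condition number. Inverse iteration escapes the dichotomy because it uses one extra number, the normaliser $1/\|A^2\|_F$.

This raises the question of what such numbers are worth. A better normaliser might improve on $1-1/d$, and so might adaptive step sizes or gates. The usual degree bounds from approximation theory cannot decide the question. A computation of logarithmic depth already has degree above $d$, and a polynomial of that degree can invert $A$ exactly if it is fitted to the spectrum. We prove the following.

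- **Without a condition-number bound, each statistic is worth exactly one direction.** Spectral schemes with $m\le d$ statistics have optimal worst-case risk $1-m/d$. Within this class, no choice of a single normaliser, update rule or iteration count improves on $1-1/d$.
- **At finite condition number, the trade-off has matching bounds.** For large degree $D$, $1\le m\le D$ and $\kappa\ge d^3D^{2+\delta}$, we determine the optimal improvement on the zero predictor up to constants. It can greatly exceed $m/d$, and the exponent two in the hypothesis cannot be lowered.
- **Bounds on scale and effective dimension determine the cost of adaptive iteration.** Suppose that $\operatorname{tr}M\le S$ and that the effective dimension is at most $d_\ast$. Reaching worst-case risk $1/4$ with polynomials in $A$ takes $\Theta(\min\{\sqrt{d_\ast},\log S\})$ products, even if every coefficient may depend on the context.
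- **Entrywise computations obey a different limit.** Any context-dependent linear combination of $m$ polynomial computations of degree at most $D$ has worst-case risk at least $1-m(D+1)/d$. For $m=1$, the dependence on $D/d$ has the right order.

### 1.1 Related Work

Pan & Schreiber (1991) accelerate inverse iteration by rescaling its updates. Yang et al. (2026) fit one coefficient per update to the current spectrum, and Topollai & Choromanska (2026) adapt Newton–Schulz iterations using spectral estimates. The latter also bound from below the uniform error of such iterations on an interval. Our lower bounds allow a scheme to inspect the $d$ eigenvalues at which it will be tested. Braverman et al. (2020) and Dereziński et al. (2026) prove lower bounds for adaptive matrix–vector queries. Since $d$ such queries reveal the matrix, those bounds do not constrain the computations of degree above $d$ considered here.

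Treating outlying eigenvalues by placing roots on them is classical (Axelsson & Lindskog, 1986), as is counting parameters to bound the cost of exact polynomial evaluation (Paterson & Stockmeyer, 1973). The closest technical precedent is Musco et al. (2018). Following Greenbaum (1989), they consider polynomials that must be accurate on short intervals around the eigenvalues, and use a weighted logarithmic potential to force degree $\kappa^{\Omega(1)}$. Our Lemma 4 develops that idea, which also appears in proofs of the $\cos\pi\rho$ theorem (Boas, 1954). It gives the sharp exponent, allows missing intervals, and covers both dense and sparse spectra. We connect it to adaptive algorithms through sign-pattern counting (Warren, 1968) and the large auxiliary samples used for $\epsilon$-nets (Komlós et al., 1992).

## 2 SET-UP

### 2.1 Relative risk

Fix $n\ge d$. All designs have full column rank, and logarithms are natural. The query is independent of the context, and its second-moment matrix is a positive multiple of $I_d$. A predictor $x_\star^\top w(X,y)$ then has relative risk

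$$R(X)=\frac{\mathbb E\|w-w_R\|_2^2}{\mathbb E\|w_R\|_2^2},$$

with $X$ fixed. Let $a_i$ be the eigenvalues of $A$, and put $h_i=1-1/a_i$. In an eigenbasis, $w_R$ has coordinates $\sqrt{h_i}\,z_i$ with $z\sim\mathcal N(0,I_d)$. The effective dimension is $d_{\rm eff}(M)=\sum_i h_i$.

### 2.2 Spectral schemes

A *spectral scheme with $m$ statistics and degree $D$* consists of a fixed real polynomial $q(a;\theta_1,\dots,\theta_m)$ of total degree at most $D$ and a measurable map $\theta(X,y)\in\mathbb R^m$. It returns

$$w=q\big(A;\theta(X,y)\big)\,b.$$

The statistics may be discontinuous and arbitrarily expensive to compute. The polynomial may have arbitrary coefficients, chosen with knowledge of the dimension and the condition-number bound. In terms of the residual polynomial $p(a;\theta)=1-a\,q(a;\theta)$,

$$R(X)=\frac{\mathbb E\sum_i h_i z_i^2\,p(a_i;\theta)^2}{\sum_i h_i}. \tag{2}$$

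Inverse iteration with $K$ updates has $p=(1-\theta a^2)^{2^K}$, so it uses one statistic and has degree at most $3\cdot2^K$. Gradient descent and GD++ use one statistic for each context-dependent step size. Conjugate gradients uses two per step.

The class also contains linear-attention networks of the GD++ type with any width and number of heads. In these networks, tokens carry covariate channels in $\mathbb R^d$ and scalar label channels. Weights form scalar combinations of channels of the same type, scores are inner products of covariate channels, and each head may be multiplied by a statistic. By induction, the channels of token $i$ have the forms $f(M;\theta)x_i$ and $cy_i+x_i^\top g(M;\theta)b$, with $y_\star=0$. A layer raises the degree from $k$ to at most $3k+2$, so $L$ layers give $D\le3^L$.

## 3 WHAT CAN A SPECTRAL SCHEME LEARN?

### 3.1 Unrestricted condition number

**Theorem 1** *Let $0\le m\le d$. Every spectral scheme with $m$ statistics, of any degree, satisfies*

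$$\sup_X R(X)\ge1-\frac md.$$

*Some scheme with $m$ statistics and degree $m$ has $R(X)\le1-m/d$ for every design.*

Appendix A.2 contains the proof. The case $m=1$ shows that the constant $1-1/d$ of Anonymous (2027) is optimal among all spectral schemes with one statistic. The case $m=2$ shows that a scheme whose statistics are input scale and effective dimension cannot guarantee better than $1-2/d$.

### 3.2 Finite condition number

The condition numbers needed in Theorem 1 depend on the scheme and can be very large. To see what happens earlier, define

$$G(d,m,D,\kappa)=d\left(1-\inf_{\text{schemes}}\ \sup_{X:\ \operatorname{cond}(M)\le\kappa}R(X)\right),$$

where the infimum is over spectral schemes with $m$ statistics and degree $D$. The scale of $X$ is unrestricted. We read $G$ as the number of directions learned in the worst case. Set

$$\Phi(m,D,\kappa)=m+\frac{\log D}{\log\left(1+\sqrt{\dfrac{\log\kappa}{m\log D}}\right)}. \tag{3}$$

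**Theorem 2** *For every $\delta>0$ there are constants $c,C,D_0>0$ such that, whenever $D\ge D_0$, $1\le m\le D$ and $\kappa\ge d^3D^{2+\delta}$,*

$$c\min\{d,\Phi(m,D,\kappa)\}\ \le\ G(d,m,D,\kappa)\ \le\ C\min\{d,\Phi(m,D,\kappa)\}.$$

The two inequalities are proved in Appendices A.3 and A.4. Eq. (3) has the following orders.

| Condition number | Order of $\Phi$ |
|---|---|
| $\log\kappa\asymp\log D$ | $m+\sqrt m\,\log D$ |
| $\log D\lesssim\log\kappa\lesssim m\log D$ | $m+\sqrt{m(\log D)^3/\log\kappa}$ |
| $\log\kappa\ge2m\log D$ | $m+\log D\big/\log\frac{\log\kappa}{m\log D}$ |

The exponent two marks an abrupt transition. Chebyshev iteration, with the single statistic $1/\|A\|_2$, has risk at most $4\exp(-4\lfloor D/2\rfloor/\sqrt\kappa)$. Take $m=1$ and $d=\lceil(\log D)^2\rceil$, and let $D\to\infty$. The optimal risk then tends to zero at $\kappa=D^{2-\delta}$ and to one at $\kappa=D^{2+\delta}$.

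Theorem 2 also shows that the usual normaliser is inefficient at finite condition number. On a large multiple of the spectrum $(\kappa,1,\dots,1)$, inverse iteration learns at most $1+O(dD/\kappa^2)$ directions. When $\kappa$ is polynomial in $D$, the best scheme with one statistic and the same degree learns at least a constant times $\min\{d,\log D\}$.

The second term in Eq. (3) comes from a trade-off between precision and multiplicity. The statistics can locate $m$ eigenvalues exactly, or they can encode about $m\log D$ bits describing many eigenvalues approximately. An approximate root must be repeated to offset the growth caused by smaller roots. The multiplicities therefore grow geometrically along the spectrum until the degree is exhausted. The theorem shows that the better of these two strategies is optimal up to constants.

## 4 CONSEQUENCES FOR ALGORITHMIC EXPLANATIONS

### 4.1 Input scale and effective dimension

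Anonymous (2027) finds empirically that the error of trained Transformers is largely organised by effective dimension and by an input scale proportional to $\operatorname{tr}M$. The same quantities determine the worst-case cost of adaptive iteration.

A *$K$-product program* starts from $I_d$ and $A$. At each of $K$ steps, it multiplies two linear combinations of the matrices already available. It then applies a final linear combination to $b$. Every coefficient may be an arbitrary measurable function of the context.

**Corollary 1** *Let $S$ and $d_\ast$ exceed an absolute constant. The least $K$ for which $K$-product programs attain $R(X)\le1/4$ on all designs, in all dimensions, with $\operatorname{tr}M\le S$ and $d_{\rm eff}(M)\le d_\ast$ is*

$$\Theta\big(\min\{\sqrt{d_\ast},\ \log S\}\big).$$

Appendix A.5 contains the proof. Inverse iteration attains the second term and interpolation attains the first. No combination of the two saves more than a constant factor.

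### 4.2 Entrywise computations

The spectral restriction in Theorems 1 and 2 is necessary. The polynomial context computations of Anonymous (2027) may combine individual entries of $X$ and $y$. They can therefore form $\operatorname{adj}(A)b$, after which the single normaliser $1/\det A$ gives ridge exactly. For this larger class, the degree remains an obstruction.

**Theorem 3** *Let $w=\sum_{j=1}^m\theta_j(X,y)P_j(X,y)$, where the $\theta_j$ are measurable real functions and the $P_j$ are $\mathbb R^d$-valued polynomials of degree at most $D$ in the entries of $X,y$. Then*

$$\sup_XR(X)\ge1-\frac{m(D+1)}d.$$

*For each $1\le k\le d$, some predictor of this form with $m=1$ and $D=2k$ has $R(X)\le1-k/d$ for every design.*

Appendix A.6 contains the proof. The lower bound covers selection among gradient methods with arbitrary learned preconditioners. It also covers $L$-layer linear-attention networks of any width and weights that return a coefficient vector, followed by any scalar output normaliser. These have $D\le3^L$, so a worst-case risk of $1/2$ requires $3^L\ge d/2-1$.

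## 5 DISCUSSION

For spectral schemes, the two scale theorems of Anonymous (2027) correspond to the cases $m=0$ and $m=1$ of one law. A normaliser removes the dependence on overall scale, but an ill-conditioned spectrum contains many scales. The hard designs in Theorems 1 and 2 have a few large eigenvalues above a flat bulk. They hold the risk near one against every choice of statistics, including choices made after seeing the responses.

Our results do not bound softmax Transformers, whose attention weights and tokenwise normalisers supply many context-dependent quantities. The constants in Theorem 2 are also unspecified, and its matching construction uses very large coefficients. It shows that the lower bound is tight and is not proposed as a practical algorithm. The optimal dependence on $m$ in Theorem 3 remains open.

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 From residual polynomials to risk

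**Lemma 1** *Let $0\le N<d$, $B\ge1$, $0<\eta\le1$ and $a_1,\dots,a_N\ge a_0>1$. Suppose that, for every $\theta$,*

$$|p(a_i;\theta)|\le B\ \text{ for all }1\le i\le N\quad\Longrightarrow\quad|p(a_0;\theta)|\ge1-\eta. \tag{4}$$

*If the spectrum of $A$ consists of $a_1,\dots,a_N$ and $d-N$ copies of $a_0$, then*

$$R(X)\ge1-\frac Nd-\frac{3N\sqrt d}{B}-2\eta-\frac1{a_0}.$$

*Proof.* Put $Z=\sum_{i>N}z_i^2$, and let $\mathcal E$ be the event that $B^2z_i^2\ge Z$ for all $i\le N$. On $\mathcal E$, every $\theta$ satisfies

$$\sum_{i\le N}z_i^2p(a_i;\theta)^2+Zp(a_0;\theta)^2\ge(1-\eta)^2Z.$$

Indeed, the first sum is at least $Z$ if the hypothesis of (4) fails, and otherwise the last term suffices.

Independence gives $\Pr(\mathcal E^c\mid Z)\le N\sqrt Z/B$. Also $\mathbb EZ^{3/2}\le(\mathbb EZ^2)^{3/4}\le3d^{3/2}$. Hence $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge d-N-3Nd^{3/2}/B$. The claim follows from Eq. (2), since $1-1/a_0\le h_i\le1$. ∎

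### A.2 The exact risk without a condition-number bound

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Semialgebraic maps do not increase dimension, and those with finite fibres preserve it. For nonempty $V$, the frontier $\overline V\setminus V$ has smaller dimension than $V$. We identify polynomials of bounded degree with their coefficient vectors.

**Lemma 2** *Let $V$ be a semialgebraic set of univariate polynomials of bounded degree, with $\dim V\le k$. For almost every $(x_1,\dots,x_k)\in\mathbb R^k$, the set $\{f\in V:|f(x_i)|\le B\text{ for all }i\}$ is bounded for every $B$.*

*Proof.* If $k=0$, then $V$ is finite. Otherwise let $V_\infty$ be the set of limits of $f/\|f\|$ along sequences in $V$ with $\|f\|\to\infty$. The semialgebraic set $V_\infty\times\{0\}$ lies in the frontier of $\{(f/\|f\|,1/\|f\|):0\ne f\in V\}$, so $\dim V_\infty\le k-1$.

Each member of $V_\infty$ has finitely many roots. The $k$-tuples consisting of roots of a single member therefore form a set of dimension at most $k-1$. If an unbounded sequence in $V$ stays bounded at $x_1,\dots,x_k$, one of its normalised limits vanishes at all these points. The tuple then belongs to this null set. ∎

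*Proof of Theorem 1.* For the construction, order the eigenvalues decreasingly. Let the statistics be the $m$ coefficients of the polynomial $q$ defined by

$$1-aq(a)=\prod_{i=1}^m(1-a/a_i).$$

The scheme $\sum_{j=1}^m\theta_ja^{j-1}$ has total degree at most $m$. Its residual vanishes at the largest $m$ eigenvalues and lies in $[0,1]$ at the others. The largest $m$ weights $h_i$ make up at least a fraction $m/d$ of the total, so $R(X)\le1-m/d$.

For the lower bound, assume $m<d$ and write $f_{t,\theta}(x)=p(tx;\theta)$. The set $V_1=\{f_{t,\theta}:t>0,\ \theta\in\mathbb R^m\}$ has dimension at most $m+1$. Let $V_0$ be the set of finite limits of $f_{t_j,\theta_j}$ with $t_j\to\infty$. The semialgebraic set $V_0\times\{0\}$ lies in the frontier of $\{(f_{t,\theta},1/t)\}$, so $\dim V_0\le m$. Every $f\in V_0$ has $f(0)=1$.

By Fubini's theorem, choose $x_1,\dots,x_m\in[1,2]$ so that the conclusion of Lemma 2 holds for $V_0$ at these points, and holds for $V_1$ at $(x_0,x_1,\dots,x_m)$ for almost every $x_0$. Fix $B\ge1$ and $\eta\in(0,1)$. The members of $V_0$ bounded by $B$ at $x_1,\dots,x_m$ have uniformly bounded coefficients. We can therefore choose an admissible $x_0\in(0,1)$ so small that all of them satisfy $|f(x_0)-1|\le\eta/2$.

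We claim that (4) holds with $a_i=tx_i$ for all large $t$. Otherwise there are $t_j\to\infty$ and $\theta_j$ such that $f_{t_j,\theta_j}$ is bounded by $B$ at $x_1,\dots,x_m$ and by $1-\eta$ at $x_0$. This sequence is bounded, by the choice of points for $V_1$. Any subsequential limit lies in $V_0$ and contradicts the choice of $x_0$.

Apply Lemma 1 with $N=m$. Letting $t\to\infty$, and then $B\to\infty$ and $\eta\to0$, proves the bound. ∎

### A.3 The lower bound on risk at finite condition number

Partition $[0,\Lambda)$ into $N$ consecutive *cells* of length $\tau=\Lambda/N$. We first choose one point in each cell so that a residual bounded at these points must be bounded on a substantial subset of most cells.

We use the following form of Warren's bound (Goldberg & Jerrum, 1995). A list of $k\ge m$ real polynomials of degree at most $\Delta\ge1$ in $m$ variables takes at most $(8e\Delta k/m)^m$ sign vectors in $\{-,0,+\}^k$.

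**Lemma 3** *Let $p$ be the residual of a scheme with $m\ge1$ statistics and degree $D\ge2$. Fix $t,B>0$, and put*

$$E_\theta=\{s\in[0,\Lambda):|p(te^s;\theta)|\le B\}.$$

*Let $0<\gamma<1$ and $N\ge2m/\gamma$. There are points $s_1,\dots,s_N$, one in each cell, and a number*

$$0\le H\le C_\gamma\left(1+\frac{m\log(ND)}N\right)$$

*with the following property. If $E_\theta$ contains all the points, then it meets at least $(1-\gamma)N$ cells in measure at least $\tau e^{-H}$. The constant $C_\gamma$ depends only on $\gamma$.*

*Proof.* Let $Q\ge2$ be an integer, $H=\log(2Q)$ and $N'=\lceil\gamma N\rceil$. Suppose that no choice of points works for this $H$. Then every choice lies in some $E_\theta$ that has relative measure below $1/(2Q)$ in at least $N'$ cells.

Draw $Q$ independent uniform points in each cell. A *selection* picks one of them in every cell. Call a selection *isolated* if there is a $\theta$ such that, in at least $N'$ cells, $E_\theta$ contains the selected point and no other sampled point.

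Fix a selection and condition on its points. Take the $\theta$ and the $N'$ cells supplied by our supposition. In each of these cells, independently, the other points all miss $E_\theta$ with probability at least $1/2$. The expected fraction of isolated selections is therefore at least $2^{-N}$.

Now fix the whole sample. Warren's bound, applied to the polynomials $B^2-p(te^s;\theta)^2$ in $\theta$, shows that the sets $E_\theta$ cut out at most $(16eDNQ)^m$ subsets of it. For each subset and each choice of $N'$ cells, at most a fraction $Q^{-N'}$ of selections is isolated in those cells. There are at most $2^N$ choices of cells. Consequently,

$$1\le4^N(16eDNQ)^mQ^{-N'}\le4^N(16eDN)^mQ^{-\gamma N/2}.$$

This fails for the least integer $Q$ with $\log Q>(2/\gamma)\big(\log4+m\log(16eDN)/N\big)$. That choice gives the stated $H$. ∎

Next we show that a polynomial bounded on such subsets cannot fall from one to zero very near the origin unless its degree is large.

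**Lemma 4** *Let $f$ be a polynomial of degree at most $\Delta$ with $f(0)=1$. Suppose that $|f(e^s)|\le B$ on a subset of measure at least $\tau e^{-H}$ in each of $J$ cells, where $H\ge0$. Put*

$$H'=H+1+\log(1+2/\tau),\qquad v=\frac{\tau}{\sqrt{1+\tau H'}},\qquad\psi=\tfrac12\log(1+v).$$

*If $\psi J\ge1$, every complex zero $\zeta$ of $f$ satisfies*

$$1/|\zeta|\le1+B\exp\big(6\Delta\Lambda e^{-\psi J}\big).$$

*Proof.* Number the subsets $E_1,\dots,E_J$ from left to right. For a zero $\zeta$ with $\sigma=\log|\zeta|$,

$$\log|1-e^s/\zeta|\ge\log|1-e^{s-\sigma}|=(s-\sigma)_+-g(|s-\sigma|),\qquad g(u)=-\log(1-e^{-u}).$$

Let $U_j(\sigma)$ be the average of $\log|1-e^{s-\sigma}|$ over $s\in E_j$, and set

$$F(\sigma)=\sum_{j=1}^Je^{-\psi j}U_j(\sigma),\qquad W=\sum_{j=1}^Je^{-\psi j}.$$

Since $f(x)=\prod_\zeta(1-x/\zeta)$, with zeros counted by multiplicity,

$$\sum_\zeta F(\log|\zeta|)\le W\log B. \tag{5}$$

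We bound $F$ from below uniformly in $\sigma$.

The function $g$ is decreasing, and $g(u)\le\log(1+1/u)$. Its average over $[0,r]$ is thus at most $1+\log(1+1/r)$. Among sets of a given measure, the average of $g(|s-\sigma|)$ is largest on an interval centred at $\sigma$. Taking $r=\tau e^{-H}/2$ gives $U_j(\sigma)\ge-H'$ for every $j$.

Let $k$ be the number of the $J$ cells whose left endpoint is at most $\sigma$. For an integer $r\ge1$, the set $E_{k+1+r}$ lies at least $r\tau$ to the right of $\sigma$, and $E_{k-1-r}$ lies at least $r\tau$ to its left, whenever these sets exist. Using $U_j\ge-H'$ for $j\in\{k-1,k,k+1\}$, we obtain

$$F(\sigma)\ge e^{-\psi k}\left[\sum_{r\ge1}r\tau e^{-\psi(r+1)}-3e^\psi H'-\sum_{r\ge1}2\cosh(\psi(r+1))\,g(r\tau)\right]-\tau\sum_{j>J}je^{-\psi j}. \tag{6}$$

The final term pays for extending the positive sum beyond the last cell.

We claim that the bracket is nonnegative. Its first sum equals $\tau/(e^\psi-1)^2$. Since $v=e^{2\psi}-1\ge2e^{\psi/2}(e^\psi-1)$, this is at least

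$$4e^\psi\tau/v^2=e^\psi(4/\tau+4H').$$

For its last sum, observe that

$$2\cosh(u/2)\,g(u)=\sum_{i\ge1}\frac{e^{-(i-1/2)u}+e^{-(i+1/2)u}}i$$

is decreasing and has integral $\sum_{i\ge1}2/(i^2-1/4)=4$ over $(0,\infty)$. As $\psi\le\tau/2$, the last sum is at most $4e^\psi/\tau$. This proves the claim.

Finally, $\psi J\ge1$ gives $(1-e^{-\psi})^{-1}\le1+1/\psi\le2J$, so

$$\frac\tau W\sum_{j>J}je^{-\psi j}=\frac{\tau e^{-\psi J}}{1-e^{-\psi J}}\left(J+\frac1{1-e^{-\psi}}\right)\le6\Lambda e^{-\psi J}.$$

Every zero therefore contributes at least $-6W\Lambda e^{-\psi J}$ to Eq. (5). A zero with $|\zeta|<1$ contributes at least $W\log(1/|\zeta|-1)$, because all the cells lie in $[0,\infty)$. Together these estimates prove the bound for such a zero. It is immediate when $|\zeta|\ge1$. ∎

*Proof of the upper bound on $G$ in Theorem 2.* Fix a scheme and write $\ell=\log D$. Throughout, $D$ is sufficiently large in terms of $\delta$.

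**Parameters.** Choose $\gamma\in(0,1/6)$ with $(1-\gamma)^3(2+\delta)>2(1+\gamma)^2$. Define $\Lambda$ by

$$8d^{5/2}e^{(1+\gamma)\Lambda}=\kappa.$$

The hypothesis $\kappa\ge d^3D^{2+\delta}$ gives

$$(1-\gamma)^3\Lambda\ge2(1+\gamma)\ell,\qquad\Lambda\ge\tfrac17\log\kappa. \tag{7}$$

Put

$$\rho=\frac\Lambda{m\ell},\qquad\varphi=\log(1+\sqrt\rho),\qquad N=\lceil C_1(m+\ell/\varphi)\rceil,$$

where $C_1\ge2/\gamma$ will depend only on $\gamma$. By Eq. (7) and concavity, $N=O_\delta(\Phi)$. Since $G\le d$, we may assume $N<d$.

We may also assume $N\le m\ell$. Indeed, $\rho\ge1/m$ gives $\varphi\ge1/(2\sqrt m)$, so $N\le C_1(m+2\sqrt m\,\ell)+1$. This is at most $m\ell$ once $m$ and $\ell$ exceed constants depending on $C_1$. If $m$ is smaller, add unused statistics at the outset, which changes $\Phi$ by a bounded factor.

**The spectrum.** Set

$$a_0=d+1,\qquad t=4d^{5/2}e^{\gamma\Lambda}a_0,\qquad B=d^{3/2},\qquad\eta=1/d.$$

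Take the points from Lemma 3 and put $a_i=te^{s_i}$. A design with the spectrum in Lemma 1 has $\lambda_{\min}(M)=d$ and $\operatorname{cond}(M)\le te^\Lambda/d\le\kappa$.

**The exponent in Lemma 4.** We show that every $J\ge(1-\gamma)N$ satisfies

$$\psi J\ge(1+\gamma)\ell. \tag{8}$$

We have $\tau/\rho=m\ell/N\ge1$ and $N\le D^2$. Lemma 3 therefore gives $H+1=O_\gamma(\tau/\rho)$. Moreover,

$$\frac{\log(1+2/\tau)}\tau\le\sqrt2\,\tau^{-3/2}\le\frac\gamma{\tau^2}+\frac1{2\gamma\tau}\le\frac\gamma{\tau^2}+\frac1{2\gamma\rho}.$$

Hence, for some $C_2\ge1$ depending on $\gamma$ but not on $C_1$,

$$\frac1{v^2}=\frac1{\tau^2}+\frac{H'}\tau\le\frac{1+\gamma}{\tau^2}+\frac{C_2}\rho.$$

Suppose first that $C_2\tau^2\le\gamma\rho$. Then $\tau\le\gamma$, because $\rho\le\tau$, and $(1-\gamma)\tau\le v\le\tau$. Thus $\psi\ge(1-\gamma)^2\tau/2$, and Eq. (8) follows from Eq. (7).

Otherwise $v\ge c_\gamma\sqrt\rho$ for some $c_\gamma\in(0,1]$ depending only on $\gamma$. Concavity gives $\psi\ge c_\gamma\varphi/2$, so $\psi J\ge(1-\gamma)c_\gamma C_1\ell/2$. A sufficiently large $C_1$ gives Eq. (8).

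**Conclusion.** Suppose that (4) fails for some $\theta$. The polynomial

$$f(x)=\frac{p(tx;\theta)-p(a_0;\theta)}{1-p(a_0;\theta)}$$

has degree at most $D+1$, equals one at zero, and vanishes at $a_0/t$. For $s\in E_\theta$, it satisfies $|f(e^s)|\le(B+1)/\eta\le2d^{5/2}$. Lemmas 3 and 4, with Eq. (8), give

$$\frac t{a_0}\le1+2d^{5/2}\exp\big(12D^{-\gamma}\Lambda\big)<4d^{5/2}e^{\gamma\Lambda}.$$

This contradicts the definition of $t$. Thus (4) holds, and Lemma 1 gives $d(1-R(X))\le4N+3=O_\delta(\Phi)$. ∎

### A.4 The matching construction

*Proof of the lower bound on $G$ in Theorem 2.* Now put

$$\ell=\log D,\qquad\Lambda=\log\kappa,\qquad\rho=\frac\Lambda{m\ell},\qquad\varphi=\log(1+\sqrt\rho).$$

As before, $\varphi\ge1/(2\sqrt m)$. Theorem 1 gives $G\ge\min\{d,m\}$, which suffices if $\ell/\varphi\le100m$. Assume otherwise. Then $m\le\ell^2$, and

$$N=\min\{d,\lfloor\ell/(100\varphi)\rfloor\}$$

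satisfies $1\le N\le\ell^2$. It suffices to prove $G\ge3N/4$.

**Approximate roots.** Let $a_{\min}$ be the smallest eigenvalue of $A$. Write its largest $N$ eigenvalues as $a_{\min}e^{s_i}$, where $0\le s_1\le\dots\le s_N\le\Lambda$. Define

$$\xi=(1+10\sqrt\rho)^2,\qquad\nu_i=\lceil\xi^i\rceil,\qquad\mu_i=\sum_{j<i}\frac{\nu_j}{\nu_i}(s_i-s_j),\qquad k_i=\left\lceil\frac{\mu_i}{\log2}\right\rceil+1.$$

Obtain $\sigma_i$ by truncating $s_i$ after $k_i$ fractional binary digits and adding $2^{-k_i}$. Thus $0\le\sigma_i-s_i\le2^{-k_i}$. Set

$$f(x)=\prod_{j=1}^N(1-xe^{-\sigma_j})^{\nu_j}.$$

On $[0,e^{s_1}]$, this polynomial lies in $[0,1]$. At $x=e^{s_i}$, the quantity $|1-xe^{-\sigma_j}|$ is at most $1$ for $j>i$, at most $2^{-k_i}$ for $j=i$, and at most $e^{s_i-s_j}$ for $j<i$. Therefore

$$|f(e^{s_i})|\le\big(2^{-k_i}e^{\mu_i}\big)^{\nu_i}\le\tfrac12.$$

By Eq. (2), the residual $f(a/a_{\min})$ has risk at most $1-3N/(4d)$. Since $\log\xi\le20\varphi$, its degree is at most $2N\xi^N\le2\ell^2D^{1/5}\le D^{1/3}$ for large $D$.

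**Counting the polynomials.** A gap between consecutive $s_i$ occurs in at most $r$ differences $s_i-s_j$ with $i-j=r$. As $\nu_j/\nu_i\le2\xi^{j-i}$,

$$\sum_i\mu_i\le2\Lambda\sum_{r\ge1}r\xi^{-r}\le\frac{2\Lambda}{(\sqrt\xi-1)^2}=\frac{m\ell}{50}.$$

The polynomial $f$ is determined by the integer parts of the $s_i$ and their retained digits. The integer parts are nondecreasing, so they have at most

$$\binom{N+\lfloor\Lambda\rfloor}{N}\le\big(e(1+\Lambda/N)\big)^N$$

possible values. The digits, with separators, form a word on three symbols of length at most $3N+m\ell/(50\log2)$. We pad it with separators to a common length. The set $\mathcal F$ of polynomials arising from all designs thus satisfies

$$\log|\mathcal F|\le5N+N\log(1+\Lambda/N)+m\ell/30.$$

Put $x=N/(m\ell)$. Then $x\le1/50$, $x\varphi\le1/100$ and $\log(1+\Lambda/N)\le\log(1/x)+2\varphi$. Hence

$$\frac{\log|\mathcal F|}{m\ell}\le5x+x\log\frac1x+\frac1{50}+\frac1{30}<\frac14.$$

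**A single scheme.** Let $T=\lceil D^{1/4}\rceil$. Index $\mathcal F$ by the grid $\{1,\dots,T\}^m$, allowing repetitions. By interpolation, there are polynomials $c_k(\theta)$ of total degree at most $mT$ whose grid values are the coefficients of the indexed polynomials. For $\Gamma>0$, define

$$u(\theta_1)=\Gamma\prod_{j=1}^T(\theta_1-j),\qquad p(a;\theta)=1+\sum_{1\le k\le D^{1/3}}c_k(\theta)\,u(\theta_1)^ka^k.$$

The polynomial $q=(1-p)/a$ has total degree at most $mT+(T+1)D^{1/3}\le D$ for large $D$.

Given a design, start from a grid point indexing its polynomial $f$. Move the first coordinate so that $u(\theta_1)=1/a_{\min}$. The roots of $u$ are simple and $1/a_{\min}\in(0,1)$, so this requires a displacement of $O(1/\Gamma)$, uniformly over designs.

As $\Gamma\to\infty$, the polynomial $p(a_{\min}x;\theta)$ converges to $f(x)$ uniformly over $x\in[1,\kappa]$ and over designs. The infimum of the worst-case risks is therefore at most $1-3N/(4d)$. ∎

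### A.5 The cost of adaptive iteration

*Proof of Corollary 1.* Inverse iteration started at $I_d/(1+S)$ has residual $(1-a/(1+S))^{2^k}$ after $2k$ products. This is at most $e^{-1}$ on $[1,1+S]$ once $2^k\ge1+S$. Thus $O(\log S)$ products suffice.

Alternatively, at most $2d_\ast$ eigenvalues of $A$ exceed two. The residual

$$(1-a/2)\prod_{a_i>2}(1-a/a_i)$$

vanishes at those eigenvalues and lies in $[0,1/2]$ at the others. A polynomial of degree $k$ can be evaluated with $O(\sqrt k)$ nonscalar products (Paterson & Stockmeyer, 1973), so $O(\sqrt{d_\ast})$ products suffice.

For the lower bound, pad the program so that $K$ exceeds a suitable absolute constant. Treating all its coefficients as statistics gives a spectral scheme with $m=K^2+4K+2$ and $D=3\cdot2^K$. For $\kappa\ge D$, we have $\Phi\le m+2\sqrt m\log D=O(K^2)$.

Take $d=C_3K^2$ for a sufficiently large integer constant $C_3$, and put $\kappa=d^3D^3$. Appendix A.3, with $\delta=1$, gives a design with $R(X)\ge1/2$ and $\lambda_{\min}(M)=d$. It satisfies

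$$d_{\rm eff}(M)\le d=O(K^2),\qquad\operatorname{tr}M\le d^2\kappa=2^{O(K)}.$$

This design must violate one of the two assumed bounds. Hence $K=\Omega(\min\{\sqrt{d_\ast},\log S\})$. When $S$ and $d_\ast$ are large enough, this exceeds the padding constant and so applies to the original program. ∎

### A.6 Entrywise computations

*Proof of Theorem 3.* We may assume that $m(D+1)<d$ and that some $P_j$ is nonzero. Let $r$ be the rank of $P_1,\dots,P_m$ over the field of rational functions. Relabel them so that

$$\Omega=P_1\wedge\dots\wedge P_r\not\equiv0.$$

Wherever $\Omega\ne0$, it determines the span of all the $P_j$, which contains $w$. Let $\Omega_0$ be its highest nonzero homogeneous part, of degree $\Delta\le mD$.

Choose a monomial occurring in $\Omega_0$ and set all variables outside it to zero. The resulting polynomial is nonzero, so $\Omega_0$ is nonzero at some context with at most $\Delta$ nonzero rows. Perturb the covariates in those rows to make them linearly independent. We obtain a matrix $X_0$ of rank at most $\Delta$ and a response in its column space at which $\Omega_0\ne0$. Consequently, $\Omega_0(X_0,X_0\beta)\ne0$ for almost every $\beta$.

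Let $X_1$ contain an orthonormal basis of $\ker X_0$ in rows where $X_0$ is zero, and let its other rows vanish. Put $X_t=t^2X_0+tX_1$ and $y_t=X_t\beta+\varepsilon$. The smallest singular value of $X_t$ tends to infinity, so $\mathbb E\|w_R-\beta\|_2^2=\operatorname{tr}A^{-1}\to0$. Moreover, almost surely,

$$t^{-2\Delta}\Omega(X_t,y_t)\longrightarrow\Omega_0(X_0,X_0\beta)\ne0.$$

The orthogonal projection onto the span of the $P_j(X_t,y_t)$ therefore converges to a projection $\Pi$ of rank $r$ that depends only on $X_0\beta$.

Write $\beta=\beta_0+\beta_1$, with $\beta_0$ in the row space of $X_0$ and $\beta_1\in\ker X_0$. The vector $\beta_1$ is centred and independent of $(\beta_0,\Pi)$. Hence

$$\liminf_{t\to\infty}\mathbb E\|w-w_R\|_2^2\ge\mathbb E\|(I-\Pi)\beta\|_2^2=d-\mathbb E\|\Pi\beta_0\|_2^2-\mathbb E\|\Pi\beta_1\|_2^2\ge d-\Delta-r.$$

Dividing by $\mathbb E\|w_R\|_2^2\to d$ proves the lower bound.

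For the construction, we use the averaged update of volume sampling (Rodomanov & Kropotov, 2020). Let $e_j$ denote the $j$th elementary symmetric polynomial, applied to eigenvalues when its argument is a matrix. Set

$$w=\frac1{e_k(A)}\sum_{j=0}^{k-1}(-1)^je_{k-1-j}(A)\,A^jb.$$

The sum is a polynomial of degree at most $2k$ in $X,y$. The residual at $a_i$ is $1-\pi_i$, where

$$\pi_i=\frac{a_i\,e_{k-1}\big((a_j)_{j\ne i}\big)}{e_k(A)}.$$

This is the probability that $i$ belongs to a $k$-subset drawn with probability proportional to the product of its eigenvalues. Thus $\pi_i\in[0,1]$, $\sum_i\pi_i=k$, and the $\pi_i$ are ordered in the same way as the $h_i$. Chebyshev's sum inequality gives

$$R(X)=\frac{\sum_ih_i(1-\pi_i)^2}{\sum_ih_i}\le1-\frac{\sum_ih_i\pi_i}{\sum_ih_i}\le1-\frac kd.\qquad∎$$
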